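# Power of a Second Crowd: Randomized Common Pricing for Monotone Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing requester can tailor a quality-based price to each worker, or use one rule for everybody. Shin, Choi, Yi and Ok argued that a common rule with a bonus is enough, and analyzed this for additive utility. We study arbitrary monotone utilities of the collected outputs, with independent workers who know their own outputs. On the same crowd the conclusion fails: for the quorum utility of their experiment, the gap can be linear in the number of workers. A second crowd restores it. If each worker is available with probability at most $1/2$, every personalized pricing can be converted into a static randomized common pricing on a doubled crowd whose outputs stochastically contain the original ones, for at most $67$ times the expected payment. The converted policy is therefore at least as good for all monotone utilities at once. For availability at most $a<1$, a constant-factor larger crowd brings the budget factor arbitrarily close to $\frac1a\ln\frac1{1-a}$, and no crowd size allows a smaller factor. The proofs rest on an exact decomposition of Poisson variables into a determinantal part and a remainder.

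## 1 Introduction

Personalized prices let a requester choose whom she hires. A common bonus schedule only lets her choose which outputs she rewards. Shin, Choi, Yi and Ok [1] called the resulting loss the *Price of Agnosticism*. For additive utility, bounded quality-to-cost ratios and a budget linear in the number of workers, they showed that a common linear bonus asymptotically matches personalized pricing with a constant-factor larger budget.

Crowdsourced work is rarely valued additively, because answers have to corroborate one another. The experiment in [1] already uses a second utility, which counts a typo as corrected only when eight workers report it. This utility is not even subadditive. For such a utility it is not enough to buy the right amount of each output on average. What matters is which outputs appear *together*, and that depends on who supplies them.

We show that a common bonus alone cannot replace personalization in this setting. When workers are often absent, a randomized common bonus offered to twice as many workers can, whatever the monotone utility. Our contributions are as follows.

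**(a) Price of Agnosticism for every monotone utility.** Suppose that each worker is available with probability at most $1/2$. Then every personalized pricing is stochastically dominated by a randomized common pricing on the doubled crowd, with at most $67$ times the expected payment (Theorem 1). The conversion never evaluates the utility. Under a hard budget it loses an exponentially small additive term (Theorem 4).

**(b) Power of a second crowd.** On the original $n$ workers, common pricing can need $\Omega(n)$ times the budget to obtain a constant fraction of the personalized utility. This holds for every fixed quorum of at least two (Theorem 2).

**(c) The exact budget factor.** For availability at most $a<1$, the infimum of the budget factors achievable with a constant-factor larger crowd is $\frac1a\ln\frac1{1-a}$ (Theorem 3).

**(d) Other regimes.** For scalar qualities and availability at most $1/2$, four crowds suffice with increasing price functions (Proposition 1). With no availability assumption and complementarities of degree $k$, a factor $O(\log k)$ in crowd and budget suffices, and this pair of bounds is tight (Proposition 2).

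Section 2 gives the model and Section 3 the results. The proofs are in the Appendix.

### 1.1 Related Work

**Budget feasibility.** Budget feasible procurement was introduced by Singer [2], and extended to subadditive values by Bei et al. [3] and to large markets by Anari et al. [4]. For submodular values, Balkanski and Hartline [5] analyze Bayesian posted prices, and Charalampopoulos et al. [6] give constant-competitive online posted prices. These prices generally depend on the worker. The distinction between ex-ante and ex-post budgets that we use follows [5].

**Payments without discrimination.** Besides [1], the closest work is that of Anagnostides et al. [7]. Their anonymous, cost-oblivious marginal-contribution rule has price of anarchy $2+o(1)$ for monotone submodular values in large markets. It needs no prior and competes with the omniscient optimum, but the guarantee does not cover complements. Anonymous and equal-pay contracts are studied in [8, 9], and anonymous selling in [10]. We know of no earlier guarantee for common posted pricing under arbitrary monotone utilities.

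**Enlarging the market.** Trading sophistication for more participants is the idea of Bulow and Klemperer [11]. Duplicating each of several heterogeneous agents is due to Hartline and Roughgarden [12]. Those results compare expected revenue, whereas we compare whole distributions of outputs.

**Determinantal processes.** It is standard that positive semidefinite matrices define probability distributions through determinants, and that the matrix order gives stochastic domination [13, 14]. Obtaining an expectation identity with a Jacobian determinant from a nonlinear shift is also classical; see Ramer [15] for Gaussian measure. Our technical contribution is a shift of exponential variables whose Jacobian is such a generating function, together with a pricing rule that dominates it.

## 2 Model and Problem Formulation

### 2.1 System Model

There are $n$ independent workers and a finite set $\mathcal S$ of outputs. An output may be a scalar quality, as in [1], or a richer object such as a set of corrected typos. Each worker is either absent or has a private profile $(s,c)$, meaning that she can deliver $s$ at cost $c\ge0$. She knows her profile and cannot alter her output. Priors are known and finitely supported.

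A *type* $t$ consists of a worker, an output $s_t$ and a cost $c_t$, and has probability $f(t)>0$. The crowd has *availability at most $a$* if each worker is present with probability at most $a$. The *$m$-fold crowd* has $m$ independent workers with the prior of worker $i$, for each $i$.

**Utility.** The utility $u\ge0$ is a function of the multiset of collected outputs. We assume only that it is *monotone*: adding an output never lowers it. One example is the accuracy of optimal label aggregation, as a function of the hired workers' reliabilities. Another is the *quorum-$k$ utility*, where outputs are sets of typos and $u$ counts the typos that occur in at least $k$ outputs.

**Personalized and common pricing.** A price function is a map $p:\mathcal S\to\mathbb R_{\ge0}$, not necessarily increasing. A worker who is shown $p$ accepts if $p(s)\ge c$, and is then paid $p(s)$. A *personalized pricing* shows a function $p_i$ to worker $i$.

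A *common pricing* first draws a random *seed*, before anybody arrives. Each worker is then shown an independent sample from one distribution over price functions, which is determined by the seed. The sample does not depend on her identity, her position or the history. She sees it before deciding, so she bears no risk. This is a randomized version of the common pricing of [1], and Proposition 3 shows that both sources of randomness are needed.

### 2.2 Problem Formulation

Under an *ex-ante* budget $B>0$, everybody who accepts is hired and the expected total payment is at most $B$. Let $\mathrm{OPT}(B)$ be the best expected utility of a lottery over personalized pricings on the original crowd. Budgets are ex ante unless stated otherwise.

Under an *ex-post* budget, workers arrive in some order. As in [1], a worker is discarded if the largest value of her price function exceeds the remaining budget. Let $\mathrm{OPT}_{\rm post}(B)$ be the supremum, over deterministic personalized pricings, of the expected utility under the worst order.

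## 3 Main Results

### 3.1 Price of Agnosticism and Power of a Second Crowd

We add the crowd size to the $(\delta,\gamma)$-approximation of [1].

**Definition 1.** A common pricing is *$(\delta,\gamma,m)$-approximate* if, on the $m$-fold crowd, its expected payment is at most $\gamma B$ and its expected utility is at least $\delta\,\mathrm{OPT}(B)$. A random multiset $X$ *dominates* $Y$ if they can be coupled so that $X\supseteq Y$ almost surely. One pricing dominates another if its collected outputs do.

**Theorem 1 (Price of Agnosticism).** *Let the availability be at most $1/2$. Every personalized pricing with expected payment at most $B$ is dominated by a common pricing on the $2$-fold crowd with expected payment at most $67B$. For every monotone utility there is a $(1,67,2)$-approximate common pricing.*

No large-market, regularity or quality-to-cost assumption is used. The common pricing is given by explicit formulas in the priors and the personalized prices.

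The natural attempt is to ration each output so that it is bought at the personalized rate. This fails because a common price attracts other suppliers, and one of them may be the main source of many different outputs. She can deliver only one, so outputs that used to appear together no longer do.

Our seed gives each worker an independent exponential weight and uses these weights to form a random estimate of the supply of each output. When the estimate exceeds demand, the output is rationed. When it falls short, the full price is offered to everybody. A small weight on one worker thus opens, simultaneously, all the outputs that rely on her. Lemma 1 shows that this compensates for collisions of every order.

**Theorem 2 (Power of a Second Crowd).** *Let $k\ge2$ and $B\ge6$, and let $n\ge kB$ be a multiple of $k$. There is an instance with $n$ workers, availability at most $1/2$, costs in $\{0,1\}$ and the quorum-$k$ utility, in which every $(\delta,\gamma,1)$-approximate common pricing satisfies*
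$$\delta\le 10\,\gamma kB/n .$$
*The same bound holds when both pricings have ex-post budgets and are evaluated under their worst orders.*

For fixed $k$ and $\delta$, common pricing thus needs a budget of order $n$, which is the cost of hiring everybody. Complementarity is essential here. If $u$ is subadditive and the availability is at most $1/2$, running the pricing of Theorem 1 on one of its two crowds is already $(1/2,34,1)$-approximate.

With a larger crowd we can determine the budget factor exactly. For $0<a<1$, let
$$h(a)=\frac1a\ln\frac1{1-a}.$$

**Theorem 3 (Exact budget factor).** *Let $0<a<1$.*

1. *For $0<\eta\le1/2$ there is $m=O\big(h(a)\,\eta^{-2}\log(1/\eta)\big)$ with the following property. If the availability is at most $a$, every personalized pricing with expected payment at most $B$ is dominated by a common pricing on the $m$-fold crowd with expected payment at most $(1+\eta)h(a)B$.*
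2. *For every $m$ and every $\gamma<h(a)$, some instance with availability $a$ has no $(1,\gamma,m)$-approximate common pricing.*

The factor is $2\ln2\approx1.39$ at $a=1/2$, and it tends to $1$ as $a\to0$. The multiplier $m$ does not depend on $n$, on $\mathcal S$ or on the utility.

**Theorem 4 (Ex-post budget).** *Let the availability be at most $1/2$. Let $b>0$ be the minimum of $B$ and the largest cost, and let $\bar u$ be the largest utility that the original $n$ workers can produce. For every $\tau>0$, some common pricing on the $2$-fold crowd with ex-post budget $450(B+\tau b)$ has expected utility at least*
$$\mathrm{OPT}_{\rm post}(B)-2e^{-\tau}\bar u$$
*under every arrival order.*

Taking $\tau=B/b$ gives a constant budget factor and a loss of $2e^{-B/b}\bar u$.

### 3.2 Other Regimes and the Structure of Common Pricing

**Scalar quality and threshold bonuses.** In [1], outputs are real numbers and price functions are increasing. This restriction can be respected with a slightly larger crowd.

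**Proposition 1.** *Let $\mathcal S\subset\mathbb R$, let the availability be at most $a<1$, and suppose that raising a quality never lowers $u$. There is a $\big(1,\,O(h(a)^3),\,2+\lceil h(a)\rceil\big)$-approximate common pricing in which every price function is a maximum of threshold bonuses $c\,\mathbf 1[s\ge s_0]$.*

**Workers who are always available.** Without an availability bound, the degree of complementarity matters. Following the MPH hierarchy of Feige et al. [16], say that $u$ has *degree $k$* if the following holds for every list $S$ of outputs. There are weights $\psi_I\ge0$ on the sets $I$ of at most $k$ entries of $S$ such that $u(S')\ge\sum_{I\subseteq S'}\psi_I$ for every sublist $S'$, with equality for $S'=S$. The quorum-$k$ utility has degree $k$.

**Proposition 2.** *Let $k\ge2$, and allow arbitrary availability.*

1. *Every utility of degree $k$ has a $\big((1-1/e)^k,16,2\big)$-approximate common pricing. For $0<\eta\le1/2$ and $h=\ln(k/\eta)$, it also has a $(1-\eta,\,12h,\,2\lceil h\rceil+1)$-approximate one.*
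2. *If every instance of degree $k$ has a $(1/2,\gamma,m)$-approximate common pricing, then $\gamma\ge\frac18\ln(k/3)$. If also $m\le\ln(k/3)$, then $\gamma\ge\frac m{8e}(k/3)^{1/m}$.*

So the budget factor must be $\Omega(\log k)$, and a budget factor $O(\log k)$ requires $m=\Omega(\log k)$.

**Role of randomness.** Neither source of randomness in the definition of common pricing can be dropped.

**Proposition 3.** *Fix $\delta>0$, $\gamma$ and $m$. Restrict common pricings either to show all workers the same realized function, or to use no seed. In each case, some instance with availability $1/2$ has no $(\delta,\gamma,m)$-approximate common pricing.*

## 4 Conclusion

With complementary contributions, a bonus alone does not replace personalization. When workers are available at most half of the time, a randomized common bonus replaces it completely, given a second crowd and a constant-factor larger expected budget. Three questions remain.

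**Two crowds at high availability.** We do not know whether two crowds suffice for domination at every fixed availability $a<1$.

**Hard budgets.** The loss in Theorem 4 is additive. A purely multiplicative guarantee would have to handle utilities concentrated on very rare events.

**Strategic outputs.** Our workers decide only whether to participate. The results do not cover workers who choose their output or are uncertain about it.

## Appendix: Proof of Main Results

### A.1 Proof of Theorems

We first set up the objects shared by all the upper bounds.

**Targets.** A *target* is a set $\mathcal D$ of types. Let $Y$ be the multiset of outputs of the original workers whose types lie in $\mathcal D$, and let $C=\sum_{d\in\mathcal D}c_df(d)$. Let $Y^\phi$ be obtained from $Y$ by keeping each entry independently with probability $\phi$.

A deterministic personalized pricing collects $Y$ for the target of accepting types, and its expected payment is at least $C$. For a lottery over such pricings, we include the outcome of the lottery in the seed. Our bounds on expected payment are linear in $C$, so it suffices to treat one target.

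**Splits.** A *split* of $m$ is a triple $(r,\sigma,\theta)$ of one of two kinds:

- (A) $\sigma=1$, and $r,\theta$ are positive integers with $r+\theta=m$.
- (B) $m=2$, the availability is at most $1/2$, and $(r,\sigma,\theta)=(1,\frac13,\frac75)$.

In the analysis, the $m$ copies of each worker will supply $r$ *helpers* of strength $\sigma$ and a *reserve* of strength $\theta$. We index the $rn$ helpers by $j$.

**Plans.** Fix a split and $h>0$. A *plan* partitions $\mathcal D$ into groups $g$, orders each group, and assigns *shares* $w_g(t)\ge0$ to all types. We require that:

- $\sum_gw_g(t)\le1$ for every type $t$, and no $w_g$ vanishes identically;
- $w_g(t)>0$ only if $s_t=s_d$ for all $d\in g$.

For a helper $j$ of worker $i$ and for $d\in g$, put
$$\nu_{gj}=\sigma\sum_{t\text{ of }i}w_g(t)f(t),\qquad \lambda_d=hf(d),\qquad \Lambda_d=\sum_{d'\in g,\ d'\le d}\lambda_{d'} .$$
Note that $\sum_g\nu_{gj}\le1$. Call $g$ *solo* if exactly one $\nu_{gj}$ is positive.

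The seed $x=(x_j)$ consists of independent exponential variables of mean one. Put $V_g=\sum_j\nu_{gj}x_j$, and for $d\in g$ put
$$q_d=\begin{cases}1&\text{if }V_g<\Lambda_d,\\ \Lambda_d/V_g&\text{if }V_g\ge\Lambda_d\text{ and }g\text{ is not solo},\\ 0&\text{otherwise.}\end{cases}$$
These numbers are nondecreasing along $g$, and $q_g$ denotes the last one. Finally, let $\tilde\nu_g=\sum_j\nu_{gj}$ if $g$ is solo, and $\tilde\nu_g=\sum_j\nu_{gj}-\max_j\nu_{gj}$ otherwise.

We use three lemmas, which are proved in Section A.2.

**Lemma 1 (Poisson decomposition).** *There are nonnegative integer random variables $Z_d,W_d,H_g$, defined jointly with $x$, with the following properties.*

1. *Given $x$, the vector $(H_g)$ is distributed as the label counts when each helper $j$ independently receives at most one label, and receives label $g$ with probability $q_g\nu_{gj}$. Moreover, $\sum_{d\in g}Z_d\le H_g$.*
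2. *Given $x$, the $W_d$ are independent Poisson variables, independent of $(Z,H)$. For $d\in g$, the mean of $W_d$ is at most $\lambda_d\mathbf 1[V_g<\Lambda_d]$.*
3. *Unconditionally, the variables $\Pi_d=Z_d+W_d$ are independent and Poisson with means $\lambda_d$.*
4. *For $d\in g$, almost surely $\mathbb E\big[\sum_{d'\in g,\,d'\le d}Z_{d'}\mid x\big]\ge q_d\tilde\nu_g$.*

**Lemma 2 (Covering).** *Let the availability be at most $a\le1$, and put $\phi=\min\{1,(1-e^{-ha})/a\}$. Consider a common pricing with seed $x$, and let $A(t)=\Pr[p(s_t)\ge c_t\mid x]$. Suppose that*
$$A(t)\ge\sum_gq_gw_g(t)\quad\text{for every type }t,\tag{1}$$
$$A(d)\ge h/\theta\quad\text{whenever }d\in g\text{ and }V_g<\Lambda_d.\tag{2}$$
*Then its outputs on the $m$-fold crowd dominate $Y^\phi$.*

*If $\mathcal S\subset\mathbb R$ and the plan satisfies only $s_t\ge s_d$ in place of $s_t=s_d$, there is a coupling that matches the entries of $Y^\phi$ to distinct collected outputs that are at least as large.*

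**Lemma 3 (Pricing).** *Let $\rho>1$, let $J$ be a positive integer with $hJ\le\theta$, and put*
$$\kappa=\frac{m\rho}{\sigma\,(1-\rho^{-J})\max\{r-1,\frac12\}} .$$
*There is a common pricing on the $m$-fold crowd whose outputs dominate $Y^\phi$, with $\phi$ as in Lemma 2, and whose total payment $P$ satisfies $\mathbb EP\le\kappa hC$. If all costs in $\mathcal D$ are at most $b$, then so are all its prices, and*
$$\Pr\big[P>(\kappa+1)(2hC+\tau b)\big]\le e^{-\tau}.$$

**Proof of Theorem 1.** Use split (B), $\rho=2$, $J=1$ and $h=2\ln2<7/5$. Then $\phi=1$ and $\kappa=48$. Lemma 3 applies, and $\kappa h<67$. ∎

**Proof of Theorem 2.** Let $G=n/k$ and $\varepsilon=B/(8G)\le1/8$, and take an integer $N\ge1/\varepsilon$. There are $G$ articles, each with its own $N$ typos and its own $k$ workers:

- The first worker has cost $1$. She finds all $N$ typos with probability $\varepsilon$, and one uniformly random typo with probability $1/4$.
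- The second has cost $1$ and finds one uniformly random typo with probability $\varepsilon$.
- Each of the other $k-2$ has cost $0$ and finds all typos with probability $1/2$.

In the remaining cases a worker is absent. A typo counts only if all $k$ workers of its article report it. Put $\chi=2^{-(k-2)}$.

Consider the personalized pricing that pays the first worker $1$ for finding all typos, the second worker a flat $1$, and the others $0$. Its expected payment is $2\varepsilon G=B/4$ and its expected utility is $\chi\varepsilon^2G$.

For the ex-post budget, condition on the profiles within one article. By Markov's inequality, the other articles claim at most $B/2$ with probability at least $1/2$. In that event at least $B/2-2\ge1$ always remains, so nobody is discarded. Both benchmarks are therefore at least $\chi\varepsilon^2G/2$.

Now take a common pricing. Let the workers arrive article by article, in the order listed. Condition on the seed and on the history before some article. Let $\pi_v$ be the probability that a fresh price function pays at least $1$ for the singleton $\{v\}$ and, in the ex-post case, passes the budget test. Let $\pi$ be the average of $\pi_v$ over the typos $v$ of the article.

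The first worker's expected payment is at least $\pi/4$. Whatever she does, the corresponding probabilities for the second worker are at most $\pi_v$, because the remaining budget can only fall. The expected utility of the article is thus at most
$$\chi\sum_v\Big(\varepsilon+\frac1{4N}\Big)\frac{\varepsilon\pi_v}N\le5\chi\varepsilon^2\cdot\frac\pi4 .$$
Summing over articles, the expected utility is at most $5\chi\varepsilon^2\gamma B$. Hence $\delta\le10\gamma B/G$. ∎

**Proof of Theorem 3.** For part 1, put $h=h(a)$, so that $\phi=1$. Let $\varepsilon=\eta/10$, and use split (A) with
$$\rho=1+\varepsilon,\quad J=\lceil\log_\rho(1/\varepsilon)\rceil,\quad\theta=\lceil hJ\rceil,\quad r=1+\lceil(\theta+1)/\varepsilon\rceil .$$
Then $m=r+\theta$ has the stated order and $m/(r-1)\le1+\varepsilon$. Lemma 3 applies with $\kappa\le(1+\varepsilon)^2/(1-\varepsilon)\le1+\eta$.

For part 2, take one output and $n$ workers of cost $1$, each present with probability $a$. Let $u$ indicate that somebody is hired, and let $B=a$. An offer to a single worker gives utility $a$.

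Given the seed, a common pricing hires each of the $mn$ workers independently with one probability $\pi$, and $mn\,\mathbb E\pi\le\gamma a$. By Jensen's inequality, its utility is at most $1-(1-\gamma a/(mn))^{mn}$. As $n\to\infty$ this tends to $1-e^{-\gamma a}$, which is less than $a$. ∎

**Proof of Theorem 4.** Fix a personalized pricing, and let workers arrive in nondecreasing order of $\max_sp_i(s)$. Once a worker is discarded, all later ones are too. Delete the workers whose maximum exceeds $B$, since they are never hired. Let $\xi_i\le b$ be the cost of worker $i$ if she would accept, and $0$ otherwise.

Take the longest prefix with $\sum\mathbb E\xi_i\le3B+2\tau b$, and let $\mathcal D$ consist of its accepting types. If some worker lies beyond the prefix, this sum exceeds $2B+2\tau b$. Such a worker gets an offer only if $\sum\xi_i\le B$ on the prefix. Since $e^{-z}\le1-z/2$ on $[0,1]$,
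$$\Pr\Big[\sum\xi_i\le B\Big]\le e^{B/b}\prod\mathbb Ee^{-\xi_i/b}\le\exp\Big(\frac Bb-\frac{\sum\mathbb E\xi_i}{2b}\Big)\le e^{-\tau}.$$
The pricing therefore has utility at most $\mathbb Eu(Y)+e^{-\tau}\bar u$ in this order. There are finitely many targets, so one of them has $C\le3B+2\tau b$ and $\mathbb Eu(Y)\ge\mathrm{OPT}_{\rm post}(B)-e^{-\tau}\bar u$, with all costs at most $b$.

Apply Lemma 3 to this target, with the parameters of Theorem 1. Except with probability $e^{-\tau}$, we have $P\le49(9B+7\tau b)$. All prices are at most $b\le B$, so in that event nobody is discarded in any order, and the collected outputs contain $Y$. The exceptional event costs at most $e^{-\tau}\bar u$. ∎

### A.2 Proof of Lemmas

**Proof of Lemma 1.**

*Step 1: determinants as generating functions.* Let $M_1,\dots,M_L$ be positive semidefinite with $\sum_lM_l\preceq I$. We claim that some nonnegative integer random vector $(N_l)$ satisfies
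$$\mathbb E\prod_l(1-z_l)^{N_l}=\det\Big(I-\sum_lz_lM_l\Big).\tag{3}$$
With $M_0=I-\sum_lM_l$, the right side is $\det(M_0+\sum_l(1-z_l)M_l)$. Write each matrix as a sum of matrices $vv^\top$. By the Cauchy–Binet formula, the determinant is a polynomial in the $1-z_l$ with nonnegative coefficients. Setting $z=0$ shows that they sum to one, which proves the claim.

Differentiating (3) at zero gives $\mathbb EN_l=\operatorname{tr}M_l$. Identifying variables shows that adding coordinates corresponds to adding their matrices.

*Step 2: the variables.* For $d\in g$, let
$$\beta_d=\min\{V_g,\Lambda_d\}-\min\{V_g,\Lambda_d-\lambda_d\}.$$
Then $0\le\beta_d\le\min\{V_g,\lambda_d\}$. Let $\beta_d'\in\{0,1\}$ be its derivative in $V_g$, which exists for almost every $x$. Put $D_g=\operatorname{diag}(\nu_{gj})_j$ and $v_g=\big(\nu_{gj}\sqrt{x_j/V_g}\big)_j$. By Cauchy–Schwarz, $v_gv_g^\top\preceq D_g$, with equality if $g$ is solo. Hence
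$$K_d=\frac{\beta_d}{V_g}\big(D_g-v_gv_g^\top\big)+\beta_d'\,v_gv_g^\top$$
is positive semidefinite. Within a group the sums telescope:
$$\sum_{d'\le d}K_{d'}=\begin{cases}D_g&\text{if }V_g<\Lambda_d,\\[2pt] \dfrac{\Lambda_d}{V_g}\big(D_g-v_gv_g^\top\big)&\text{if }V_g>\Lambda_d.\end{cases}\tag{4}$$
It follows that $R_g=q_gD_g-\sum_{d\in g}K_d$ is positive semidefinite. Also $\sum_gq_gD_g\preceq I$.

Given $x$, apply (3) to the family of all $K_d$ and all $R_g$. Let $Z_d$ be the coordinate of $K_d$. Let $H_g$ be $\sum_{d\in g}Z_d$ plus the coordinate of $R_g$. The generating function of $(H_g)$ is
$$\det\Big(I-\sum_gz_gq_gD_g\Big)=\prod_j\Big(1-\sum_gz_gq_g\nu_{gj}\Big),$$
which proves property 1. Property 4 follows by taking traces in (4), since $\|v_g\|^2\le\max_j\nu_{gj}$. Given $x$, draw $W_d$ independently from the Poisson distribution with mean $\lambda_d-\beta_d$. This gives property 2.

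*Step 3: a change of variables.* On the closed nonnegative orthant define
$$F_d(x)=\Big(\beta_d\,\frac{\nu_{gj}x_j}{V_g}\Big)_j,$$
with $F_d(x)=0$ when $V_g=0$. This map is continuous, its coordinates sum to $\beta_d$, and $0\le F_d(x)\le x$. Outside finitely many hyperplanes,
$$\frac{\partial F_{d,j}}{\partial x_{j'}}=\frac{\beta_d}{V_g}\nu_{gj}\mathbf 1[j=j']+\Big(\beta_d'-\frac{\beta_d}{V_g}\Big)\frac{\nu_{gj}x_j\nu_{gj'}}{V_g}.$$
So the Jacobian matrix is $\Delta K_d\Delta^{-1}$, where $\Delta=\operatorname{diag}(\sqrt{x_j})$ is the same for all $d$. Its absolute column sums are at most $2$, so $F_d$ is $2$-Lipschitz in $\ell_1$.

Fix $z_d\ge0$ with $\sum_dz_d\le1/4$, and let $\Phi(x)=x-\sum_dz_dF_d(x)$. This maps the orthant into itself. For every $y\ge0$, the map $x\mapsto y+\sum_dz_dF_d(x)$ is a contraction of the orthant and has a unique fixed point. Thus $\Phi$ is a Lipschitz bijection of the orthant. Its Jacobian determinant is $\det(I-\sum_dz_dK_d)$, which is positive because $\sum_dK_d\preceq I$.

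The change of variables formula holds for injective Lipschitz maps [17, Section 3.3]. Since $\sum_j\Phi_j(x)=\sum_jx_j-\sum_dz_d\beta_d$, it gives
$$1=\int_{y\ge0}e^{-\sum_jy_j}\,dy=\mathbb E\Big[\det\Big(I-\sum_dz_dK_d\Big)\,e^{\sum_dz_d\beta_d}\Big].$$
Consequently,
$$\mathbb E\prod_d(1-z_d)^{Z_d+W_d}=\mathbb E\Big[\det\Big(I-\sum_dz_dK_d\Big)e^{-\sum_dz_d(\lambda_d-\beta_d)}\Big]=e^{-\sum_dz_d\lambda_d}.$$
Both sides are probability generating functions in the variables $1-z_d$, and they agree on an open subset of the unit cube. Their coefficients therefore agree, which proves property 3. ∎

**Proof of Lemma 2.** Condition on $x$. A copy of worker $i$ delivers output $s$ with probability
$$\alpha_i(s)=\sum_{t\text{ of }i,\ s_t=s}f(t)A(t).$$

*Step 1: helpers and reserves.* We claim that the outputs of the $m$ copies of $i$ dominate the union of the following independent objects:

- $r$ helpers, each delivering at most one output, and delivering $s$ with probability $\sigma\alpha_i(s)$;
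- a reserve multiset that meets every $E\subseteq\mathcal S$ with probability at least $1-e^{-\theta\alpha_i(E)}$.

For split (A), use $r$ copies as helpers and the other $\theta$ as the reserve.

For split (B), regard each copy as active with probability $1/2$, and as delivering $s$ with probability $2\alpha_i(s)$ when active. The number of active copies stochastically dominates the sum of independent Bernoulli variables with means $1/6$ and $7/10$. Indeed, both counts vanish with probability $1/4$, and the latter equals two with probability $7/60<1/4$. Use the first variable to activate the helper and the second to activate the reserve. The reserve then meets $E$ with probability $\frac75\alpha_i(E)$, which suffices.

*Step 2: covering the Poisson points.* Take the variables of Lemma 1. Create $Z_d$ points and $W_d$ points of type $d$, called $Z$-points and $W$-points, and give each an independent uniform mark.

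By (1), each helper $j$ can label her output at random so that label $g$ has probability exactly $q_g\nu_{gj}$, and is attached only to outputs $s_t$ with $w_g(t)>0$. By property 1, we may sample the labelled helper outputs conditionally on their label counts being $(H_g)$. All $Z$-points can then be matched to distinct helper outputs that are equal to theirs, or at least as large in the scalar variant.

Let $O_i$ be the output of the $W$-point of worker $i$ with the smallest mark, if there is one. By property 2 and (2), the $W$-points of $i$ with output in $E$ have total mean at most $\theta\alpha_i(E)$. Hence
$$\Pr[O_i\in E\mid x]\le1-e^{-\theta\alpha_i(E)}\le\Pr[\text{the reserve of }i\text{ meets }E\mid x].$$
By the fractional form of Hall's theorem, the reserve can be coupled with $O_i$ so as to contain it whenever it exists. Given $x$, the $O_i$ are independent of each other and of $(Z,H)$. The helpers and reserves constructed in this way therefore have the required independent laws.

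*Step 3: extracting the target.* For each worker, select her point with the smallest mark, if she has any. It is either a $Z$-point or the point defining $O_i$. So the selected points are matched to distinct collected outputs.

Now remove the conditioning on $x$. Let $a_i\le a$ be the total probability of the types of $i$ in $\mathcal D$. By property 3, the selections are independent across workers, and worker $i$ selects her type $d$ with probability
$$\frac{1-e^{-ha_i}}{a_i}\,f(d)\ge\phi f(d).$$
The inequality holds because $(1-e^{-hz})/z$ is decreasing. The selected outputs thus dominate $Y^\phi$. ∎

**Proof of Lemma 3.**

*The plan.* For each output $s$, lay all types with output $s$ end to end from $0$, in nondecreasing order of cost, as intervals of length $f(t)$. For $d\in\mathcal D$, let $y(d)$ be the total probability of the types with output $s_d$ and cost at most $c_d$.

For $\ell\in\mathbb Z$, the group $g=(s,\ell)$ consists of the $d\in\mathcal D$ with output $s$ and $y(d)\in(\rho^\ell,\rho^{\ell+1}]$, ordered by nonincreasing cost. Empty groups are ignored. The *pool* of $g$ is the interval $(\rho^{\ell-J},\rho^\ell]$ on the line of $s$. A type that meets the pool costs no more than any member of $g$.

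Let $w_g(t)$ be $1/J$ times the fraction of the interval of $t$ that lies in the pool. The pools containing a given point have distinct indices $\ell$ modulo $J$, so $\sum_gw_g(t)\le1$.

Put $N_g=\sigma\rho^\ell(1-\rho^{-J})/J$. Then $\sum_j\nu_{gj}=rN_g$ and $\max_j\nu_{gj}\le N_g$. If $r=1$ and one helper has $\nu_{gj}>N_g/2$, set $w_g$ to zero on the types of all other workers, which makes $g$ solo. In all cases,
$$\tilde\nu_g\ge N_g\max\{r-1,\tfrac12\}.\tag{5}$$

*The pricing.* For each arriving worker, draw a uniform residue $I$ modulo $J$ and an independent uniform $U\in[0,1)$. Show her
$$p(s)=\max\{c_d:\ d\in(s,\ell),\ \ell\equiv I,\ U<q_d\},\qquad\max\emptyset=0 .$$
If $V_g<\Lambda_d$, then $q_d=1$ and $A(d)\ge1/J\ge h/\theta$. This proves (2).

For (1), fix a point in the interval of a type $t$. The groups whose pools contain it have distinct residues. Each of them makes $t$ accept when its residue is drawn and $U<q_g$. So $A(t)$ is at least the sum of $q_g/J$ over these groups. Averaging over the point gives (1), and Lemma 2 gives domination.

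*The payment.* List a group as $d_1,\dots,d_L$, and put $c_{d_{L+1}}=0$. By property 4 of Lemma 1 and summation by parts,
$$\mathbb E_U\max\{c_d:d\in g,\ U<q_d\}=\sum_{l=1}^L(c_{d_l}-c_{d_{l+1}})\,q_{d_l}\le\frac1{\tilde\nu_g}\,\mathbb E\Big[\sum_{d\in g}c_dZ_d\Bigm|x\Big].$$
If $p(s)=c_d$ with $d\in(s,\ell)$, the accepting types with output $s$ have total probability $y(d)\le\rho^{\ell+1}$. Each residue has probability $1/J$. Writing $T=\sum_dc_d\Pi_d$ and using (5), we get
$$\mathbb E[P\mid x]\le m\sum_{g=(s,\ell)}\frac{\rho^{\ell+1}}{J\tilde\nu_g}\,\mathbb E\Big[\sum_{d\in g}c_dZ_d\Bigm|x\Big]\le\kappa\,\mathbb E[T\mid x].\tag{6}$$
Since $\mathbb ET=hC$, this proves $\mathbb EP\le\kappa hC$.

Given $x$, the workers' payments are independent and lie in $[0,b]$. Let $\zeta=\ln(1+1/\kappa)/b$, which is at least $1/((\kappa+1)b)$. Convexity, (6), Jensen's inequality and property 3 give
$$\mathbb Ee^{\zeta P}\le\mathbb E\exp\Big(\frac{\mathbb E[P\mid x]}{\kappa b}\Big)\le\mathbb Ee^{T/b}=\exp\Big(\sum_d\lambda_d(e^{c_d/b}-1)\Big)\le e^{2hC/b}.$$
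Markov's inequality gives the tail bound. ∎

### A.3 Proof of Propositions

**Proof of Proposition 1.** Put $h=h(a)\ge1$, and use split (A) with $r=2$ and $\theta=\lceil h\rceil$. We may divide a type into several types with the same worker, output and cost, since this changes nothing in Lemmas 1 and 2. We call the total probability of a set of types its *mass*.

*Groups.* To *halve* a list of types of mass $M$, lay it end to end and cut at $M2^{-L},\dots,M/4,M/2$. Choose $L\ge1$ so that the first piece lies within one type. Each later piece has at most twice the mass of its predecessor.

Sort $\mathcal D$ by nonincreasing quality and halve it into *blocks*. Sort each block by nonincreasing cost and halve it into *layers*. The *price* of a layer is the maximum of its largest cost and a median cost of the preceding block, if there is one. Then
$$\sum_{\text{layers}}\text{mass}\times\text{price}\le7C.\tag{7}$$
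To see this, note that the first layer of each block has constant cost. For a later layer, mass times largest cost is at most twice the total cost of its predecessor. These terms add up to at most $3C$. The mass of a block times the median of its predecessor is at most four times the total cost of that predecessor, which adds at most $4C$.

For $d$ in a layer of price $c$, let $Q_d=\{t:s_t\ge s_d,\ c_t\le c\}$. This set contains half of the preceding block, or the whole block of $d$ if that block is the first. So its mass is at least a quarter of the mass of the block of $d$.

Divide each layer into groups $g$ according to the power of two $y_g$ with $f(Q_d)\in(y_g/2,y_g]$, and order each group arbitrarily. Let $c_g$ be the price of its layer and $\mu_g$ its mass. Let $Q_g$ be the smallest of the nested sets $Q_d$, $d\in g$, and put $\omega_g=\sqrt{\mu_g/y_g}\le1$.

*Shares.* Fix a power of two $y$. A layer contains at most one group with $y_g=y$, and only blocks of mass at most $4y$ contain such groups. Summing one geometric series over layers and another over blocks,
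$$\sum_{g:\,y_g=y}\omega_g\le\frac{2^{-1/2}}{1-2^{-1/2}}\cdot\frac2{1-2^{-1/2}}<17 .$$
Let $L_y(t)=\sum_{g:\,y_g\le y}\omega_g\mathbf 1[t\in Q_g]$. Then $\sum_tf(t)L_y(t)\le34y$. By Markov's inequality, the set
$$\mathcal P_g=\{t\in Q_g:L_{y_g}(t)\le136\}$$
has mass at least $y_g/4$.

Put $\bar w_g=\omega_g/272$ and $w_g(t)=\bar w_g\mathbf 1[t\in\mathcal P_g]$. Considering the largest $y_g$ with $t\in\mathcal P_g$ shows that $\sum_gw_g(t)\le1/2$. Every type in $\mathcal P_g$ has quality at least that of every member of $g$. So this is a plan for the scalar variant of Lemma 2.

*The pricing.* The bonus of group $g$ is $c_g\mathbf 1[s\ge\min_{d\in g}s_d]$. For each worker, include this bonus independently with probability $\pi_g$, where $\pi_g=1$ if $V_g<h\mu_g$ and $\pi_g=2q_g\bar w_g$ otherwise. Show her the maximum of the included bonuses, or zero if there are none.

If $V_g<\Lambda_d$, then $A(d)=1$, so (2) holds. For $z=\sum_gq_gw_g(t)\le1/2$ we have $A(t)\ge1-e^{-2z}\ge z$, so (1) holds. Lemma 2 with $\phi=1$ shows that the expected utility is at least $\mathbb Eu(Y)$.

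*The payment.* The expected payment is at most $m\sum_gc_gy_g\,\mathbb E\pi_g$. Each worker has two helpers, and $\prod(1+z_i)\ge1+\sum z_i$ for $z_i\ge0$. So for $\zeta\ge0$,
$$\mathbb Ee^{-\zeta V_g}\le(1+\zeta\bar w_gy_g/4)^{-2}.$$
Integrating over $\zeta$ gives $\mathbb E[1/V_g]\le4/(\bar w_gy_g)$. Markov's inequality with $\zeta=1/(h\mu_g)$ bounds $\Pr[V_g<h\mu_g]$. Together they give
$$\mathbb E\pi_g\le e\Big(\frac{4h\mu_g}{\bar w_gy_g}\Big)^2+\frac{8h\mu_g}{y_g}=O(h^2)\,\frac{\mu_g}{y_g}.$$
By (7), the expected payment is $O(mh^2C)=O(h^3C)$. ∎

**Proof of Proposition 2.** For part 1, each set of at most $k$ entries of $Y$ survives in $Y^\phi$ with probability at least $\phi^k$. Hence $\mathbb Eu(Y^\phi)\ge\phi^k\,\mathbb Eu(Y)$. Apply Lemma 3 with $a=1$, split (A), $\rho=2$ and $J=1$.

- For $h=r=\theta=1$, we get $\phi=1-1/e$ and $\kappa=16$.
- For $h=\ln(k/\eta)$, $\theta=\lceil h\rceil$ and $r=\theta+1$, we get $\phi^k\ge1-\eta$ and $\kappa\le12$.

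For part 2, fix $y\in(0,1]$ and take $k$ tasks, each with its own free output and its own costly output. One worker of each task has the costly output at cost $1$ with probability $y$, and otherwise has the free output at cost $0$. Another $N$ workers of the task always have the costly output at cost $1$. Let $u$ indicate that every task receives an output. This utility has degree $k$. Paying only the first worker of each task gives utility $1$ with $B=ky$.

Consider a common pricing with budget $\gamma B$. With probability at least $3/4$ over the seed, its conditional expected payment is at most $4\gamma ky$. At least $k/2$ tasks then have conditional expected payment at most $8\gamma y$. In each of them, the costly output is priced at $1$ or more with probability $\pi\le8\gamma y/(mN)$.

Given the seed, these tasks are independent. Each receives nothing with probability $y^m(1-\pi)^{m(N+1)}$, which is at least $y^me^{-8\gamma y}-o(1)$ as $N\to\infty$. A guarantee of $1/2$ for all $N$ therefore forces
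$$\frac12\le\frac14+\exp\Big(-\frac k2\,y^me^{-8\gamma y}\Big),\qquad\text{and so}\qquad y^me^{-8\gamma y}\le\frac3k .$$
Taking $y=1$ gives the first bound. If $m\le\ln(k/3)$, then $m\le8\gamma$, and taking $y=m/(8\gamma)$ gives the second. ∎

**Proof of Proposition 3.** Suppose first that all workers see the same realized function. Use the instance in part 2 of Theorem 3 with $a=1/2$. Any function that hires somebody has expected payment at least $mn/2$. The expected utility is therefore at most $\gamma/(mn)$, which is less than $\delta/2$ for large $n$.

Suppose next that there is no seed. Take $L=m+1$ outputs and unit costs. For each output, one specialist has that output with probability $\varepsilon$. One generalist has each output with probability $1/(2L)$. Let $u$ indicate that all $L$ outputs are collected. Hiring the specialists gives utility $\varepsilon^L$ with $B=L\varepsilon$.

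Because the generalists must be paid, the budget forces each output to be priced at $1$ or more with probability at most $2\gamma L^2\varepsilon$. The $m$ generalists cannot supply all $L$ outputs, so success also requires a specialist to be present. A union bound over assignments of the outputs to distinct workers gives expected utility $O(\varepsilon^{L+1})$, with a constant depending only on $\gamma$ and $m$. This is less than $\delta\varepsilon^L$ for small $\varepsilon$. ∎
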